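# INTERIOR-POINT METHODS FOR CONIC OPTIMIZATION, WITH LARGE ERRORS IN THE BARRIER DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conic optimization from a given point near the central path, when the gradient and Hessian of a $\nu$-logarithmically homogeneous self-concordant barrier in $\mathcal R^n$ carry adversarial relative errors $\epsilon_1$ and $\epsilon_2$. Let $L=1+\log(\mu_0/\varepsilon)$, where $\mu_0$ and $\varepsilon$ are the initial and final duality measures. Schurr, O'Leary, and Tits proved that $O(\nu^{1/2}L)$ evaluations suffice, under conditions that force $\epsilon_1\nu^{1/2}<0.46(1-\epsilon_2)$. We show that polynomial complexity requires no condition on the gradient. For every fixed $\epsilon_2<1$, a randomized method that uses only the Hessian estimates finds an $\varepsilon$-optimal primal-dual pair, with probability at least $0.99$, in $O(\nu^{7/2}L\log^2(2n\nu L))$ evaluations. We also show that $O(\nu^{1/2}L)$ evaluations suffice whenever $\epsilon_1\nu^{1/2}$ and $\epsilon_2$ are bounded by constants less than one. This gradient tolerance is optimal up to a factor $O(\sqrt{\log\nu})$. If $\epsilon_1\nu^{1/2}=C\sqrt{\log\nu}$ and $\epsilon_2$ is a suitable constant less than one, then every randomized method needs $\Omega(\nu)$ evaluations on some problems with $L$ and $\log n$ of order $\log^2\nu$.

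**Key words.** conic optimization, self-concordant barrier function, interior-point method, inexact oracle, polynomial complexity, lower bound

**AMS subject classifications.** 90C51, 90C25, 90C60

## 1. Introduction.

An interior-point method (IPM) learns about a cone through the derivatives of a barrier function $F$. When these come from quadrature, sampling, or sparsification, one has only estimates $F_1$ and $F_2$ satisfying

$$\|F_1(x)-F'(x)\|_x^*\le\epsilon_1\|F'(x)\|_x^*=\epsilon_1\nu^{1/2},\tag{1.1}$$

$$(1-\epsilon_2)F''(x)\preceq F_2(x)\preceq(1+\epsilon_2)F''(x).\tag{1.2}$$

Here $\nu$ is the complexity parameter and $\|\cdot\|_x^*$ is the dual local norm.

Schurr, O'Leary, and Tits [15, Theorem 4.10] showed that a short-step IPM keeps its $O(\nu^{1/2}L)$ bound when these errors are small. Their conditions imply $\epsilon_1\nu^{1/2}<0.46(1-\epsilon_2)$; see (4.5) and the proof of Lemma 4.8 in [15]. The relative error in the gradient must therefore vanish as $\nu$ grows.

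We ask how much of this accuracy is needed. As in [15], a starting point near the central path is given. We prove three results.

1. For every fixed $\epsilon_2<1$, condition (1.1) can be dropped. A randomized method then needs $O(\nu^{7/2}L)$ evaluations, up to a squared logarithm in $n\nu L$ (Theorem 4.6(b)).
2. The bound $O(\nu^{1/2}L)$ is attained deterministically for all fixed $\epsilon_1\nu^{1/2}<1$ and $\epsilon_2<1$ (Theorem 4.6(a)).
3. For some absolute $\epsilon_2<1$, no method attains that bound, even up to polylogarithmic factors, once $\epsilon_1\nu^{1/2}\ge C\sqrt{\log\nu}$ (Theorem 5.4).

Inexact Newton methods for self-concordant functions have since been analyzed in [6, 17] and applied to a sampling-based IPM in [2]. The IPM of [1] accepts coarse spectral approximations of the Hessian. To our knowledge, all existing path-following analyses still require the gradient error to be at most a small constant in the local norm. Vladu [18] treats the complementary case, with accurate gradients and no Hessian. For exact derivatives, Papp and Varga [12] obtain primal and dual solutions from the primal barrier alone. Methods based on membership tests [7] need no derivatives, but their query bounds are polynomial in $n$, which can be arbitrarily larger than $\nu$. Our bound depends on $n$ only through $\log n$.

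Several of our ingredients are borrowed. Alternating a perceptron-type inner loop with a change of metric is the pattern of the rescaling algorithms [3, 4, 5, 13], and our main inner loop is a form of matching pursuit [8]. Random perturbation is used to find separating hyperplanes in [7]. The first step of Lemma 4.3 is a version of the rolling-ball lemma of [16]. Riemannian length estimates in the spirit of Lemma 2.3 appear in [11]. The lower bound uses a chain function [9, section 2.1], with random rotations and dead zones as in [19]. What we add is the extraction of accurate dual vectors from coarse Hessians, the rounding of these vectors to an exactly feasible dual solution, and a tree of constraints that hides the chain from the Hessian.

Section 2 collects facts about barriers. The methods are stated in section 3 and analyzed in section 4. Section 5 contains the lower bound, and section 6 lists what remains open.

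## 2. Notation and preliminaries.

Throughout, $K\subset\mathcal R^n$ is a proper cone with dual $K^*$, and $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, or a *$\nu$-barrier* for short. We write $\|h\|_x=\langle F''(x)h,h\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$, and $F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$.

### 2.1. Standard properties.

The following facts are in [10, Chapter 2], [9, Chapter 4], and [14, section 3.3].

**LEMMA 2.1.** *Let $x\in\operatorname{int}K$ and $r=\|h\|_x$.*

(a) *If $r<1$, then $x+h\in\operatorname{int}K$, $(1-r)\|\cdot\|_x\le\|\cdot\|_{x+h}\le(1-r)^{-1}\|\cdot\|_x$, and $F(x+h)\le F(x)+\langle F'(x),h\rangle-r-\log(1-r)$.*

(b) *If $x+h\in\operatorname{int}K$, then $\|h\|_{x+h}\ge r/(1+r)$ and $F(x+h)\ge F(x)+\langle F'(x),h\rangle+r-\log(1+r)$.*

(c) *$\langle -F'(x),x\rangle=\nu$ and $\|x\|_x=\|F'(x)\|_x^*=\nu^{1/2}$.*

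(d) *$\|y\|_x\le\langle-F'(x),y\rangle$ for all $y\in K$.*

(e) *$F_*$ is a $\nu$-barrier for $K^*$, and $-F_*'(-F'(x))=x$.*

### 2.2. Consequences.

**LEMMA 2.2.** *Let $x,x'\in\operatorname{int}K$.*

(a) *If $x\pm h\in K$, then $\|h\|_x\le\nu$.*

(b) *$\|h\|_x\le\nu\|x'\|_x\|h\|_{x'}$ for all $h$.*

(c) *$F(x+y)\le F(x)-\log(1+\|y\|_x)$ for all $y\in K$.*

*Proof.* For (a), Lemma 2.1(c),(d) give $2\|h\|_x\le\|x+h\|_x+\|x-h\|_x\le2\nu$. For (b), add the inclusions $\|x'\|_x\,x-x'\in K$ and $x'\pm h/\|h\|_{x'}\in K$, and apply (a). For (c), integrate $\langle-F'(x+ty),y\rangle\ge\|y\|_{x+ty}\ge\|y\|_x/(1+t\|y\|_x)$ over $[0,1]$. □

The *length* of the segment from $x$ to $x+tu$ is $\int_0^t\|u\|_{x+\tau u}\,d\tau$.

**LEMMA 2.3.** *Let $x\in\operatorname{int}K$ and $t,t_1,t_2>0$, and suppose that $x+\tau u\in K$ for $-t_1\le\tau\le t+t_2$. Then the segment from $x$ to $x+tu$ has length at most $\nu^{1/2}\big(1+\log(1+t/t_1)+\log(1+t/t_2)\big)$.*

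*Proof.* Put $\phi(\tau)=F(x+\tau u)$, $\omega(\tau)=\min\{\tau+t_1,\,t+t_2-\tau\}$, and $I=\int_0^t\omega^{-1}$. Then $I\le\log(1+t/t_1)+\log(1+t/t_2)$. Since $\langle F'(y),z-y\rangle\le\nu$ for $y\in\operatorname{int}K$ and $z\in K$, we have $|\phi'|\le\nu/\omega$. Integration by parts gives $\int_0^t\omega\phi''\le\nu(2+I)$. By the Cauchy–Schwarz inequality, $\int_0^t\sqrt{\phi''}\le\sqrt{\nu I(2+I)}\le\nu^{1/2}(1+I)$. □

## 3. Inexact interior-point methods for conic optimization.

### 3.1. The problem and the oracle.

Consider the primal-dual pair

$$\min\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad\max\{\langle b,w\rangle:A^*w+s=c,\ s\in K^*\}.\tag{3.1}$$

Here $A$ is onto. We assume $\mathcal L=\ker A\ne\{0\}$, the other case being trivial. A feasible triple $(x,w,s)$ is *$\varepsilon$-optimal* if $\langle x,s\rangle/\nu\le\varepsilon$. Since $s$ determines $w$, we usually omit $w$.

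*Assumption 3.1.* We are given $\nu$, the error bounds, and a feasible triple $(x_0,w_0,s_0)$ with $x_0\in\operatorname{int}K$, $\mu_0=\langle x_0,s_0\rangle/\nu>0$, and $\|s_0+\mu_0F'(x_0)\|_{x_0}^*\le\mu_0/2$. The target satisfies $0<\varepsilon\le\mu_0$.

Every starting point admitted by [15, Theorem 4.10] has this property. Under Assumption 3.1, (3.1) has a primal solution $x^*$, and

$$\Phi_\mu(x)=\langle c,x\rangle/\mu+F(x)$$

has a unique minimizer $x(\mu)$ on $\{Ax=b\}$. The vector $-\mu F'(x(\mu))$ is dual feasible, so $\langle c,x(\mu)-x^*\rangle\le\nu\mu$. We write $\Gamma_\mu(x)=\Phi_\mu(x)-\Phi_\mu(x(\mu))$.

An *evaluation* returns estimates $F_1,F_2$ at one point of $\operatorname{int}K$, which need not satisfy $Ax=b$. An iteration of [15] uses one evaluation. The errors may depend on the entire past of the computation, but not on future random choices. Arithmetic is exact.

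Set $H=F_2/(1-\epsilon_2)$ and $\kappa=(1+\epsilon_2)/(1-\epsilon_2)$. The computable norm $|h|_y=\langle H(y)h,h\rangle^{1/2}$ then satisfies

$$\|h\|_y\le|h|_y\le\kappa^{1/2}\|h\|_y.$$

At the current iterate $x$ we fix one estimate $H(x)$ and write $|h|=|h|_x$, with dual norm $|\cdot|_*$. For a subspace $\mathcal E$, let $|r|_{\mathcal E}=\max\{\langle r,h\rangle:h\in\mathcal E,\ |h|=1\}$. The *descent direction* of $r$ in $\mathcal E$ is a vector $h\in\mathcal E$ with $|h|=1$ and $\langle r,h\rangle=-|r|_{\mathcal E}$. Let $\Pi r$ be the element of $r+\operatorname{range}A^*$ of least dual norm, so that $|\Pi r|_*=|r|_{\mathcal L}$. Each of these objects is found by solving one linear system.

The *$N$-step walk* along $u\neq0$ is the sequence $y_0=x$, $y_{k+1}=y_k+u/(2|u|_{y_k})$, for $0\le k<N$. By Lemma 2.1(a) it stays in $\operatorname{int}K$. A step of local norm $r\in[\frac12\kappa^{-1/2},\frac12]$ has length at least $r(1-r/2)$. Hence

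$$\text{an $N$-step walk has length at least } N/(3\kappa^{1/2}).\tag{3.2}$$

### 3.2. The outer algorithm.

An *iteration* at $(x,\mu)$ ends in one of two ways. It either *moves* to a new strictly feasible point, or returns a *certificate* $s\in c+\operatorname{range}A^*$.

> **Algorithm Path.** Parameters: $\mu_f>0$ and an integer $M$.
>
> Start from $(x_0,\mu_0)$ and perform iterations repeatedly.
>
> (1) After a move, replace $x$ by the new point.
>
> (2) After a certificate, replace $\mu$ by $\mu/(1+\nu^{-1/2})$ if $\mu>\mu_f$, and store the certificate otherwise.
>
> (3) When $M$ certificates have been stored, output $x$ and their average.

### 3.3. Two iterations.

The first iteration is intended for $\epsilon_1\nu^{1/2}<1$. Write $g(y)=c/\mu+F_1(y)$.

> **Iteration Average.** Parameters: $N$ and $J$.
>
> (1) Set $r=g(x)$. If $|r|_{\mathcal L}\ge2$, move to $x+h/2$, where $h$ is the descent direction of $r$ in $\mathcal L$.
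>
> (2) Repeat $J-1$ times: let $h$ be the descent direction of $r$ in $\mathcal L$, and let $y$ be the end of the $N$-step walk along $h$. If $\langle g(y),h\rangle<0$, move to $y$. Otherwise add $g(y)$ to $r$.
>
> (3) Return $s=c-\mu(r-\Pi r)/J$.

For larger errors, $-F_1(y)$ need not lie in $K^*$, so dual vectors must come from another source. We read them off the Hessian estimate near a random boundary point.

> **Probe$(h)$**, for $|h|=1$. Parameters: $\eta$ and $N$.
>
> Draw $u$ uniformly from $\{u\in\mathcal R^n:|u-h|\le\eta/4\}$. Let $y=x+tu$ be the end of the $N$-step walk along $u$. Return $0$ if $t\ge2/\eta$, and $H(y)x/\langle H(y)x,x\rangle$ otherwise.

Let $R=8\kappa^{1/2}\nu$. To *reduce* a vector $r$ in $\mathcal E$ means to repeat the following while $|r|_{\mathcal E}>\eta$. Take the descent direction $h$ of $r$ in $\mathcal E$, obtain a vector $g$ by a stated rule, and replace $r$ by $r+\lambda g$, where $\lambda=|r|_{\mathcal E}/(9R)$.

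> **Iteration Pursuit.** Let $\bar c=c/(2\nu\mu)$.
>
> (1) If $|\bar c|_{\mathcal L}>1$, move to $x+h/4$, where $h$ is the descent direction of $\bar c$ in $\mathcal L$.
>
> (2) Draw $\xi$ uniformly from the unit sphere of $|\cdot|_*$. Reduce $r=\xi$ in $\mathcal R^n$ by the following rule. Let $\hat a$ be whichever of Probe$(h)$ and Probe$(-h)$ has the larger $|\langle\hat a,h\rangle|$, and let $g=\pm\hat a$ with $\langle g,h\rangle\ge0$. Afterwards set $d=\frac1{2R}\sum\lambda\hat a$, summing over the steps taken.
>
> (3) Reduce $r=\bar c-d$ in $\mathcal L$ by the rule $g=\bar c-\mathrm{Probe}(h)$. If $\langle g,h\rangle<1/R$ at some step, stop and move to $x+h/4$.
>
> (4) Let $\Lambda=1+\sum\lambda$, summing over the steps in (3). Return $s=c-\frac{2\nu\mu}{\Lambda}(r-\Pi r)$.

Iteration Pursuit never uses $F_1$. Neither iteration uses $F_*$.

## 4. Convergence analysis.

### 4.1. Moves and certificates.

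We first bound the effect of reducing $\mu$. We then show, for each iteration, that a move decreases $\Phi_\mu$ by a fixed amount and that a certificate is dual feasible or nearly so.

**LEMMA 4.1.** *We have $\Gamma_{\mu_0}(x_0)\le1$. If $x$ is strictly feasible and $\mu_+=\mu/(1+\nu^{-1/2})$, then*

$$\Gamma_{\mu_+}(x)\le\Gamma_\mu(x)+1+\frac{\langle c,x-x(\mu)\rangle}{\nu^{1/2}\mu}.$$

*Proof.* Let $r=\|x(\mu_0)-x_0\|_{x_0}$. Lemma 2.1(b) and Assumption 3.1 give $\Gamma_{\mu_0}(x_0)\le\log(1+r)-r/2\le1$. Next,

$$\Gamma_{\mu_+}(x)=\Phi_\mu(x)-\Phi_\mu(x(\mu_+))+\frac{\langle c,x-x(\mu_+)\rangle}{\nu^{1/2}\mu},$$

and the first difference is at most $\Gamma_\mu(x)$. Differentiating $c/\mu+F'(x(\mu))\in\operatorname{range}A^*$ in $\mu$ gives

$$\mu^2\|\dot x\|_{x(\mu)}^2=\langle c,\dot x\rangle\le\mu\nu^{1/2}\|\dot x\|_{x(\mu)}.$$

Thus $\langle c,\dot x\rangle\le\nu$, and $\langle c,x(\mu)-x(\mu_+)\rangle\le\nu(\mu-\mu_+)\le\nu^{1/2}\mu$. □

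**LEMMA 4.2.** *Suppose that (1.1) and (1.2) hold with $\epsilon_1\nu^{1/2}\le\delta<1$. There are $N$, $J$, and $C$, depending only on $\delta$ and $\kappa$, for which Iteration Average has the following properties. A move decreases $\Phi_\mu$ by at least $1/4$. If a certificate $s$ is returned, then $s\in\operatorname{int}K^*$, $\langle s,x\rangle\le C\nu\mu$, and $\Gamma_\mu(x)\le C$.*

*Proof.* We may assume $\delta\ge1/2$. For a move in step (1), $\langle\Phi_\mu'(x),h\rangle\le-1$. By Lemma 2.1(a) the decrease is at least $1-\log2>1/4$.

For a move in step (2), let $\phi(t)=\Phi_\mu(x+th)$ and $\psi=\phi'/\sqrt{\phi''}$, and parametrize the walk by its length $\ell$. Then

$$\frac{d\phi}{d\ell}=\psi,\qquad\frac{d\psi}{d\ell}=1-\frac{\psi\,\phi'''}{2(\phi'')^{3/2}}\ge1-|\psi|.$$

At the end of the walk, $\psi\le\delta$ by (1.1). Since $\psi$ increases whenever $|\psi|<1$, we have $\psi\le\delta$ throughout. Moreover $\psi<-\delta$ except on a final piece of length at most $\ell_0=2/(1-\delta)$. Choose $N\ge3\kappa^{1/2}(2\ell_0+1)$. By (3.2), $\phi$ decreases by at least $\delta\ge1/2$.

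Now suppose that step (3) is reached, and let $y$ range over the $J$ points that contribute to $r$. The local norms along each walk are within a factor $2^N$ of $\|\cdot\|_x$. Hence $\|y-x\|_x$, $\|F_1(y)-F'(x)\|_x^*$, and $|g(y)|_{\mathcal L}$ are bounded by a constant $C_1$ independent of $J$. Because $\langle g(y),h\rangle\ge0$, each addition increases $|r|_{\mathcal L}^2$ by at most $C_1^2$. Therefore $e=\Pi r/J$ satisfies

$$\|e\|_y^*\le2^N\kappa^{1/2}C_1J^{-1/2}\le(1-\delta)/2$$

when $J$ is large enough.

The vector $s/\mu$ is the average of the vectors $d_y=e-F_1(y)$, and $\|d_y+F'(y)\|_y^*\le(1+\delta)/2<1$. Lemma 2.1(d) gives $d_y\in\operatorname{int}K^*$. Also $\|d_y+F'(x)\|_x^*\le C_1+1$, so $\langle d_y,x\rangle\le C\nu$. Finally, for $z\in\operatorname{int}K$, Lemma 2.1(b) and convexity give

$$F(z)+\langle d_y,z-y\rangle\ge F(y)-C/2,\qquad F(y)+\langle d_y,y-x\rangle\ge F(x)-C/2.$$

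Add these, average over $y$, and take $z=x(\mu)$. Since $\langle s,z-x\rangle=\langle c,z-x\rangle$, we obtain $\Gamma_\mu(x)\le C$. □

In the next two lemmas only (1.2) is assumed. Define the gauge

$$p(u)=\max\{-\langle a,u\rangle:a\in K^*,\ \langle a,x\rangle\le1\}.$$

Then $u+p(u)x\in K$, and $x+u\in K$ if and only if $p(u)\le1$. Since $x+u\in K$ whenever $|u|\le1$, every $a$ in this maximum has $|a|_*\le1$. Thus $p$ is $1$-Lipschitz in $|\cdot|$.

**LEMMA 4.3.** *Let $0<\eta\le1/2$. For a suitable $N=O\big((\kappa\nu)^{1/2}\log(n\kappa\nu/\eta)\big)$, the vector $\hat a=\mathrm{Probe}(h)$ satisfies, with probability at least $1-\eta$,*

$$\langle\hat a,x\rangle\le1,\quad|\hat a|_*\le2,\quad-\langle\hat a,h\rangle\ge p(h)-\eta,\quad\langle\hat a,z\rangle\ge-\eta|z|\ \ \forall z\in K.\tag{4.1}$$

*Proof.* Use coordinates in which $|\cdot|$ is Euclidean. Put $B=4n/\eta^2$ and $\theta_0=\eta^2/(32\kappa^2\nu^3B)$.

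*Step 1: $p$ is usually smooth at $u$.* Let $\mathcal C$ be the set of points $u$ for which some $g$ satisfies

$$p(u+v)\le p(u)+\langle g,v\rangle+\tfrac B2|v|^2\qquad\forall v.\tag{4.2}$$

Such a $g$ is the only subgradient of $p$ at $u$. Hence $|g|\le1$, and $\mathcal C$ is closed.

Take $u,u'\in\mathcal C$, with gradients $g,g'$. Apply (4.2) with $v=(g'-g)/B$, and bound $p(u+v)$ from below by the tangent at $u'$. This gives

$$|g-g'|^2/(2B)\le p(u)-p(u')-\langle g',u-u'\rangle.$$

Adding the symmetric inequality yields $|g-g'|^2\le B\langle g-g',u-u'\rangle$. So the map $u\mapsto u-g/B$ is nonexpansive on $\mathcal C$.

For any $z$, a maximizer $u$ of $p(u)-\frac B2|u-z|^2$ lies in $\mathcal C$, is mapped to $z$, and satisfies $|u-z|\le1/B$. The part of $\mathcal C$ inside the sampling ball is therefore mapped onto a set containing a ball of radius $\eta/4-1/B$. Comparing volumes, $u\in\mathcal C$ with probability at least $(1-\eta/n)^n\ge1-\eta$. Assume that this event occurs.

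*Step 2: the walk goes far or nearly reaches the boundary.* If $t\ge2/\eta$, then $p(u)\le\eta/2$ and $p(h)\le\eta$, so $\hat a=0$ satisfies (4.1).

Suppose that $t<2/\eta$. Since $|u|\le2$, we have $x-u/2\in K$, and the first step gives $t\ge1/4$. Let $\theta=1-tp(u)>0$. If $\theta\ge\theta_0$, then $x+(1+\theta_0)tu\in K$. Lemma 2.3 then bounds the length of the walk by

$$\nu^{1/2}\big(1+\log(1+4/\eta)+\log(1+1/\theta_0)\big).$$

Choose $N$ larger than $3\kappa^{1/2}$ times this number. Then (3.2) forces $\theta<\theta_0$.

*Step 3: the Hessian estimate reveals the normal.* Let $a$ attain $p(u)>0$. Then $\langle a,x\rangle=1$, $\langle a,y\rangle=\theta$, and $g=-a$ in (4.2). From $y-x/\|x\|_y\in K$ we get $|x|_y\ge\|x\|_y\ge1/\theta$.

If $\langle a,v\rangle=0$ and $|v|^2=2t\theta/B$, then (4.2) gives $p(tu\pm v)\le1$, that is, $y\pm v\in K$. By Lemma 2.2(a) and homogeneity, $|v|_y\le\nu(2\kappa B/\theta)^{1/2}|v|$ whenever $\langle a,v\rangle=0$. For such $v$, the Cauchy–Schwarz inequality yields

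$$|\langle\hat a,v\rangle|\le|v|_y/|x|_y\le\nu(2\kappa B\theta)^{1/2}|v|.$$

For arbitrary $v$, put $v'=v-\langle a,v\rangle x$. Then $\langle a,v'\rangle=0$, $|v'|\le2(\kappa\nu)^{1/2}|v|$, and $\langle\hat a-a,v\rangle=\langle\hat a,v'\rangle$. Hence

$$|\hat a-a|_*\le2\kappa\nu^{3/2}(2B\theta_0)^{1/2}=\eta/2.$$

Since $a\in K^*$, $|a|_*\le1$, and $-\langle a,h\rangle\ge p(u)-\eta/4\ge p(h)-\eta/2$, (4.1) follows. □

**LEMMA 4.4.** *Let $\eta\le1/R$, and suppose that all probes in Iteration Pursuit satisfy (4.1). Then at most $60R^2\log(3/\eta)$ probes are made. A move decreases $\Phi_\mu$ by at least $1/(16\kappa^{1/2})$. A certificate satisfies $\langle s,x\rangle\le3\nu\mu$ and*

$$\langle s,z\rangle\ge2\nu\mu\left(\frac{|\langle\xi,z\rangle|}{14R^2}-4\eta|z|\right)\qquad\forall z\in K.\tag{4.3}$$

*Proof.* For either kind of move, $\langle\bar c,h\rangle+p(h)\le2/R$. Lemma 2.1(c),(d), applied to $h+p(h)x\in K$, give $\langle F'(x),h\rangle\le2\nu p(h)-\|h\|_x$. Since $\|h\|_x\ge\kappa^{-1/2}$,

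$$\langle\Phi_\mu'(x),h\rangle\le4\nu/R-\|h\|_x\le-\|h\|_x/2.$$

Put $t=\|h\|_x/4\le1/4$. By Lemma 2.1(a), the decrease is at least $t/2-t^2\ge1/(16\kappa^{1/2})$.

Every completed reduction step has $|g|_{\mathcal E}\le3$ and $\langle g,h\rangle\ge1/R$. In step (2) the second bound holds because $\max\{p(h),p(-h)\}\ge\|h\|_x/\nu\ge8/R$, by Lemma 2.2(a). Consequently

$$|r+\lambda g|_{\mathcal E}^2\le|r|_{\mathcal E}^2-2\lambda|r|_{\mathcal E}/R+9\lambda^2=\Big(1-\frac1{9R^2}\Big)|r|_{\mathcal E}^2.$$

The initial norm is $1$ in step (2) and at most $3$ in step (3). Each reduction therefore takes at most $\lceil18R^2\log(3/\eta)\rceil$ steps, which bounds the number of probes. Also, $\sum\lambda$ is at most $2R$ times the initial norm.

After step (2) we thus have $\langle d,x\rangle\le1$ and $|d|_*\le2$. For $z\in K$, (4.1) gives $|\langle\hat a,z\rangle|\le\langle\hat a,z\rangle+2\eta|z|$. The stopping rule gives $|\langle\xi,z\rangle|\le\eta|z|+\sum\lambda|\langle\hat a,z\rangle|$. Hence

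$$\langle d,z\rangle\ge|\langle\xi,z\rangle|/(2R)-3\eta|z|.$$

In step (4), $1\le\Lambda\le7R$ and

$$s=\frac{2\nu\mu}\Lambda\Big(d+\sum\lambda\hat a+\Pi r\Big),\qquad|\Pi r|_*\le\eta,$$

where the sum runs over the probes of step (3). This gives (4.3), and also $\langle s,x\rangle\le2\nu\mu(1+\eta|x|)\le3\nu\mu$. □

A single certificate may lie slightly outside $K^*$. The next lemma shows that an average of $O(\nu)$ of them lies inside, provided each is positive in a direction where its predecessors are weak.

**LEMMA 4.5.** *Let $\bar x\in\operatorname{int}K$, $\bar s=-F'(\bar x)$, $M=\lceil5\nu\rceil$, $0<\gamma'\le1/(15\nu)$, and $\eta'=\gamma'^2/(M+1)$. Let $d_1,\dots,d_M$ satisfy $d_i+\eta'\bar s\in K^*$ and $\langle d_i,\bar x\rangle\le4\nu$. Put $S_k=\eta'\bar s+\sum_{i\le k}(d_i+\eta'\bar s)$, and let $z_k$ minimize $\langle S_k,\cdot\rangle$ on $\{z\in K:\langle\bar s,z\rangle=1\}$. If $\langle d_{k+1},z_k\rangle\ge\gamma'$ for $0\le k<M$, then $\sum_id_i\in\operatorname{int}K^*$.*

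*Proof.* Suppose that $\sum_id_i=S_M-\gamma'^2\bar s$ is not in $\operatorname{int}K^*$. Since $S_M-S_k\in K^*$, we then have $\langle S_k,z_k\rangle\le\gamma'^2$ for every $k$.

Let $D=S_{k+1}-S_k\in K^*$. Then $\langle S_k-\gamma'D,z_k\rangle\le0$, so $S_k-\gamma'D\notin\operatorname{int}K^*$. By Lemma 2.1(a) applied to $F_*$, the local norm of $D$ at $S_k$ is at least $1/\gamma'$. Lemma 2.2(c) gives $F_*(S_{k+1})\le F_*(S_k)-\log(1/\gamma')$.

On the other hand, $\langle S_M,\bar x\rangle\le5M\nu$. Convexity and Lemma 2.1(e) then give $F_*(S_M)\ge F_*(5M\bar s)$. Therefore

$$M\log\frac1{\gamma'}\le F_*(\eta'\bar s)-F_*(5M\bar s)=\nu\log\frac{5M(M+1)}{\gamma'^2}\le4\nu\log\frac1{\gamma'},$$

because $5M(M+1)\le210\nu^2\le\gamma'^{-2}$. This contradicts $M\ge5\nu$. □

### 4.2. Polynomial complexity.

We can now prove the main result. Recall that $L=1+\log(\mu_0/\varepsilon)$.

**THEOREM 4.6.** *Let Assumption 3.1 hold, and let the Hessian estimates satisfy (1.2) with $\epsilon_2<1$. Algorithm Path, with suitable parameters, has the following properties.*

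(a) *Suppose that (1.1) holds with $\epsilon_1\nu^{1/2}\le\delta<1$. With Iteration Average, the algorithm finds an $\varepsilon$-optimal solution of (3.1) in $O(\nu^{1/2}L)$ evaluations. The implied constant depends only on $\delta$ and $\epsilon_2$.*

(b) *Make no assumption on $F_1$, and let $\varrho\in(0,1)$. With Iteration Pursuit, and with probability at least $1-\varrho$, the algorithm finds an $\varepsilon$-optimal solution of (3.1) in*

$$O\!\left(\kappa^2\nu^{7/2}L\,\log^2\frac{2n\kappa\nu L}{\varrho}\right)$$

*evaluations. The implied constant is absolute.*

*Proof.* (a) Take $M=1$ and $\mu_f=\varepsilon/C$, with $C\ge1$ as in Lemma 4.2. The output is then $\varepsilon$-optimal, and $\mu$ is reduced $O(\nu^{1/2}L)$ times.

At each reduction $\Gamma_\mu(x)\le C$. Lemma 2.1(b), applied at $x(\mu)$, gives $\|x-x(\mu)\|_{x(\mu)}=O(1)$. Hence

$$\langle c,x-x(\mu)\rangle=-\mu\langle F'(x(\mu)),x-x(\mu)\rangle=O(\nu^{1/2}\mu).$$

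By Lemma 4.1, each reduction raises $\Gamma$ by $O(1)$. Each move lowers it by at least $1/4$, and $\Gamma\ge0$. So there are $O(\nu^{1/2}L)$ iterations, each using $O(1)$ evaluations.

(b) Take $M=\lceil5\nu\rceil$ and $\mu_f=\varepsilon/7$. With a sufficiently large absolute constant $C$, set

$$T=\lceil C\kappa^{1/2}\nu L\rceil,\qquad\beta=\frac{\varrho}{4T},\qquad\gamma=\frac{\beta}{28R^2n^{1/2}},$$

$$\gamma'=\frac{\gamma}{2\nu^{3/2}},\qquad\eta'=\frac{\gamma'^2}{M+1},\qquad\eta=\frac{\gamma\eta'}{16\kappa^{1/2}\nu^2}.$$

Before each iteration, designate the following *test vectors*, which are used only in the analysis. Two of them are $x^*$ and $\bar x=x(\mu)$. If $\mu\le\mu_f$ and $s_1,\dots,s_k$ have been stored, the third is the vector $z_k$ of Lemma 4.5 for $d_i=s_i/\mu$. Call the iteration *good* if all its probes satisfy (4.1) and $|\langle\xi,z\rangle|\ge\beta n^{-1/2}|z|$ for each test vector $z$.

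The test vectors are fixed before $\xi$ is drawn. A coordinate of a uniform unit vector in $\mathcal R^n$ is smaller than $\beta n^{-1/2}$ in modulus with probability at most $\beta$. Since $\eta\le\gamma^3$, Lemmas 4.3 and 4.4 show that some probe fails with probability at most

$$60R^2\eta\log(3/\eta)\le120R^2\gamma^{3/2}\le\beta.$$

So, with probability at least $1-\varrho$, none of the first $T$ iterations fails to be good. Assume this event.

Consider a certificate $s$ returned by a good iteration. By (4.3),

$$\langle s,z\rangle\ge-8\nu\mu\eta|z|\ \ (z\in K),\qquad\langle s,z\rangle\ge2\nu\mu\gamma|z|\ \ (z\text{ a test vector}).\tag{4.4}$$

Taking $z=x^*$ gives

$$\langle c,x-\bar x\rangle\le\langle c,x-x^*\rangle=\langle s,x-x^*\rangle\le3\nu\mu.\tag{4.5}$$

By Lemma 4.1, each of the $O(\nu^{1/2}L)$ reductions of $\mu$ raises $\Gamma$ by at most $4\nu^{1/2}$. By Lemma 4.4 there are $O(\kappa^{1/2}\nu L)$ moves. The algorithm therefore stops within $T$ iterations. It uses $O(TR^2N\log(1/\eta))$ evaluations, which is the stated bound.

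It remains to check the output. For every certificate,

$$\langle s,\bar x\rangle=\langle s,x\rangle+\langle c,\bar x-x\rangle\le4\nu\mu,$$

so (4.4) gives $\|\bar x\|_x\le2/\gamma$. Let $\bar s=-F'(\bar x)$. By Lemma 2.1(d) and (4.5),

$$\|x\|_{\bar x}\le\langle\bar s,x\rangle=\nu+\langle c,x-\bar x\rangle/\mu\le4\nu.$$

For $z\in K$ we have $\|z\|_{\bar x}\le\langle\bar s,z\rangle\le\nu^{1/2}\|z\|_{\bar x}$. Applying Lemma 2.2(b) in both directions gives

$$\frac{\langle\bar s,z\rangle}{4\nu^{5/2}}\le|z|\le\frac{2\kappa^{1/2}\nu}{\gamma}\langle\bar s,z\rangle\qquad\forall z\in K.$$

Inserting this in (4.4) shows that $s/\mu+\eta'\bar s\in K^*$, and that $\langle s/\mu,z\rangle\ge\gamma'\langle\bar s,z\rangle$ for each test vector $z$.

All stored certificates share the same $\mu$ and $\bar x$. Lemma 4.5 therefore applies, and their average is strictly dual feasible. For the final point $x$, (4.5) gives $\langle s_i,x\rangle=\langle s_i,\bar x\rangle+\langle c,x-\bar x\rangle\le7\nu\mu\le\nu\varepsilon$ for every $i$. □

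*Remark 4.7.* In part (b), $\kappa$ need not be constant. A Hessian known only up to a factor polynomial in $\nu$ still gives a polynomial bound.

## 5. A lower bound.

We now show that the rate in Theorem 4.6(a) is lost when the gradient error is slightly larger. The hard problem contains a chain of $m$ unknown directions, which must be found one at a time. The directions are also placed in a binary tree, and a direction can become long only after its parent has. As a result, only $O(\log m)$ of the unknown directions contribute noticeably to the gradient at any time.

In this section $\|\cdot\|$ is the Euclidean norm, $C$ denotes absolute constants, and $m=2^d-1$ is sufficiently large.

### 5.1. The hard problems.

Number the nodes of a complete binary tree $1,\dots,m$ in preorder. Let $\pi(j)$ be the parent of $j$, with $\pi(1)=0$. Give the root depth $1$ and the extra node $0$ depth $0$. Put

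$$\beta=1/m,\qquad\ell_j=\beta^{2\,\mathrm{depth}(j)},\qquad\alpha=\beta^{2d+1},\qquad\rho=\alpha^2/(16m),\qquad\varsigma=\rho/m^2,$$

and $n=2+m+\lceil100m^2/\varsigma^2\rceil$. Note that $\alpha/\ell_j\le\beta$.

Let $E=[e_1,\dots,e_m]$ be an orthonormal frame in $\mathcal R^{n-2}$. For $x=(\tau,t,y)\in\mathcal R\times\mathcal R\times\mathcal R^{n-2}$, write $z_0=\tau$ and $z_j=\langle e_j,y\rangle$. With auxiliary variables $a,v\in\mathcal R^m$ and $u\in\mathcal R^{3m}$, define for $1\le j\le m$ the *rows*

$$l_{j1}=z_j-\beta v_j-\rho\tau,\qquad l_{j2}=v_j-\beta z_{\pi(j)}-\rho\tau,\qquad l_{j3}=\alpha\Big(\frac{z_{j-1}}{\ell_{j-1}}-\frac{z_j}{\ell_j}\Big)-\rho\tau.$$

Let $q=\tau\big(t-2\rho\sum_ja_j\big)-\|y-Ea\|^2-\|u\|^2$. For $\tau>0$, define

$$G=-m\log q-\log(\tau^2-\|y\|^2)-\sum_j(\log a_j+\log v_j)-\sum_{j,k}\log(u_{jk}-l_{jk}),$$

and $F(x)=\min_{a,v,u}G$. Let $K$ be the closure of the domain of $F$. The problem is to minimize $t$ subject to $\tau=1$ and $x\in K$.

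**LEMMA 5.1.** *The cone $K$ is proper, and $F$ is a $\nu$-barrier for it with $\nu=7m+2$. The optimal value is at most $2\rho$. Every feasible point with $|z_m|\le\rho$ has $t\ge4\rho$.*

*Proof.* We have $G=G_0\circ\mathcal M_E$, where $\mathcal M_E$ is an injective linear map and $G_0$ is a $(7m+2)$-barrier for the product of two Lorentz cones and an orthant. So $G$ is a $\nu$-barrier for a proper cone $\hat K$.

The only point of $\hat K$ with $x=0$ is the origin. Hence the subspace $\{(s,0)\}$ meets $\operatorname{int}\hat K^*$, and $s\mapsto G_*(s,0)$ is a $\nu$-barrier for a proper cone. Its conjugate is $F$, so Lemma 2.1(e) proves the first claim.

A point $(1,t,y)$ lies in $K$ exactly when $\|y\|\le1$ and

$$t\ge f(y):=\min_{a,v\ge0}\Big\{2\rho\sum_ja_j+\|y-Ea\|^2+\sum_{j,k}\max\{l_{jk},0\}^2\Big\}.\tag{5.1}$$

The choice $a_j=\ell_j$, $y=Ea$, $v_j=\beta\ell_{\pi(j)}$ makes every row negative, and gives $\|y\|\le1$ and $f(y)\le2\rho$. If $|z_m|\le\rho$, then $\sum_jl_{j3}\ge\alpha-(m+1)\rho\ge\alpha/2$. In that case $f(y)\ge\alpha^2/(4m)=4\rho$. □

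### 5.2. Estimates that hide the frame.

Fix $1\le i\le m$ and $x=(1,t,y)$ with $\|y\|<1$. Call the nodes $j>i$ *hidden*. Call a row *hidden* if it involves some $z_j$ with $j>i$. The frame is *aligned* if $|z_i|\le\rho/2$ and $z_j=0$ for all $j>i$.

Let $\mathcal H$ consist of the vectors $(0,0,\dot y)$ with $\dot y\perp y,e_1,\dots,e_i$. Let $P$ be the orthogonal projector onto $\mathcal H^\perp$. For $x\in\operatorname{int}K$, put $\lambda=2m/q$, evaluated at the minimizing $(a,v,u)$, and $\lambda_0=2/(1-\|y\|^2)$. Define

$$g=PF'(x),\qquad B=PF''(x)P+(\lambda+\lambda_0)(I-P).\tag{5.2}$$

Two aligned frames with the same first $i$ columns differ by an orthogonal map fixing $\mathcal H^\perp$ pointwise. They therefore give the same $g$ and $B$.

**LEMMA 5.2.** *If $E$ is aligned and $x\in\operatorname{int}K$, then*

$$\|g-F'(x)\|_x^*\le Cd^{1/2},\qquad C^{-1}F''(x)\preceq B\preceq CF''(x).\tag{5.3}$$

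*Proof. Step 1: the auxiliary variables.* Let $U(\zeta)=\frac12\big(\zeta+\sqrt{\zeta^2+4}\big)$. This function is positive, increasing, and convex, and $\zeta<U(\zeta)\le1+\max\{\zeta,0\}$. For $\zeta\le1$, both $U$ and $U'$ are at most $C/(1+|\zeta|)$. Stationarity of $G$ in $(a,v,u)$ gives

$$\sqrt\lambda\,a_j=U\big(\sqrt\lambda(z_j-\rho)\big),\qquad\sqrt\lambda\,u_{jk}=U(\sqrt\lambda\,l_{jk}),$$

$$u_{jk}-l_{jk}=\frac1{\lambda u_{jk}},\qquad\frac1{v_j}=\lambda(u_{j2}-\beta u_{j1}).$$

Put $r=\sqrt\lambda\rho$, and let $j$ be hidden. Then $\sqrt\lambda a_j=U(-r)\le1$, $l_{j1}\le-\rho$, and $l_{j3}\le-\rho/2$.

Suppose that $\pi(j)$ is also hidden, and let $\omega=\sqrt\lambda v_j$. Since $u_{j1}\le u_{j2}$, we have $U(\omega-r)\le2/\omega$. Treating the cases $\omega\ge(1+r)/2$ and $\omega<(1+r)/2$ separately gives $U(\omega-r)\le C/(1+r)$. In particular $\omega\le r+C$. Therefore

$$\sqrt\lambda\,|u_{j1}-a_j|=U(-r)-U(-r-\beta\omega)\le\beta\omega U'(-r)\le C\beta.\tag{5.4}$$

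We have also shown that, for all hidden nodes and all hidden rows,

$$\sqrt\lambda\,a_j\le\frac C{1+r},\qquad\sqrt\lambda\,u_{jk}\le\frac C{1+r},\qquad u_{jk}-l_{jk}\ge\frac{\lambda^{-1/2}+\rho}{C}.\tag{5.5}$$

*Step 2: the gradient.* We have $F'(x)=\partial_xG$. The variable $z_j$ occurs in $l_{j1}$ with coefficient $1$. It occurs in at most four other rows, with coefficients of modulus at most $\beta$. Hence $(I-P)F'(x)$ is a combination of the hidden $e_j$, with coefficients

$$\lambda(u_{j1}-a_j)+O(\beta\sqrt\lambda).$$

By (5.4) and (5.5), such a coefficient is $O(\beta\sqrt\lambda)$ if $\pi(j)$ is hidden, and $O(\sqrt\lambda)$ otherwise. If $\pi(j)\le i<j$, the preorder numbering makes $\pi(j)$ equal to $i$ or to an ancestor of $i$. There are at most $2d$ such $j$. Thus

$$\|(I-P)F'(x)\|^2\le C\lambda d.\tag{5.6}$$

*Step 3: the Hessian.* The value $F''(x)[h,h]$ is the minimum of $G''$ over all directions whose $x$-part is $h$. At $\tau=1$, the second derivative of $-\log(\tau T-\|X\|^2)$ in the direction $(\dot\tau,\dot T,\dot X)$ is

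$$\dot\tau^2+(\dot\sigma/\sigma)^2+2\|\dot X-\dot\tau X\|^2/\sigma,\qquad\text{where }\sigma=T-\|X\|^2/\tau.\tag{5.7}$$

Write $h''=(I-P)h$, identified with its $y$-part. Apply (5.7) to the first two terms of $G$ and project onto $\mathcal H$. For every direction with $x$-part $h$, we obtain

$$G''\ge m\dot\tau^2+\lambda\Big\|h''-\sum_{j>i}(\dot a_j-\dot\tau a_j)e_j\Big\|^2+\lambda\sum_{j>i}\dot a_j^2+\lambda_0\|h''\|^2.$$

Since $\lambda\sum_{j>i}a_j^2\le m$, it follows that

$$F''(x)[h,h]\ge\tfrac13(\lambda+\lambda_0)\|h''\|^2.\tag{5.8}$$

For an upper bound in the direction $h''$, keep the auxiliary variables fixed. Then (5.7) and (5.5) give

$$F''(x)[h'',h'']\le\frac{\lambda^2}m\Big\langle\sum_{j>i}a_je_j,h''\Big\rangle^2+(C\lambda+\lambda_0)\|h''\|^2\le C(\lambda+\lambda_0)\|h''\|^2.\tag{5.9}$$

Inequalities (5.8) and (5.9) give $\|h''\|_x\le C\|h\|_x$, and hence $\|Ph\|_x\le C\|h\|_x$. With (5.8), this proves $B\preceq CF''(x)$. The reverse bound follows from (5.9) and $\|h\|_x\le\|Ph\|_x+\|h''\|_x$. The gradient bound follows from (5.6) and (5.8). □

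Call $E$ *nearly aligned* if there is an aligned frame $E^\circ$ with the same first $i$ columns and $\|E-E^\circ\|\le\varsigma$. A superscript $\circ$ marks objects built from $E^\circ$.

**LEMMA 5.3.** *Let $E$ be nearly aligned. Then $x\in\operatorname{int}K$ if and only if $x\in\operatorname{int}K^\circ$. In that case (5.3) holds for $F$, with $g^\circ,B^\circ$ in place of $g,B$ and a larger $C$.*

*Proof.* For both frames, $|z_j|\le\rho/2$ when $j\ge i$. In (5.1) we may therefore take $a_j=v_j=0$ for hidden $j$, and all hidden rows are then negative. What remains involves only the first $i$ columns. Hence $f(y)=f^\circ(y)$, which proves the first claim.

Let $\hat x=(x,a,v,u)$ be the minimizing point for $G^\circ$. Let $\hat h$ be a direction of unit local norm for $G^\circ$ at $\hat x$. We estimate $(\mathcal M_E-\mathcal M_{E^\circ})\hat h$ in the local norm of $G_0$ at $\mathcal M_{E^\circ}\hat x$. This vector has two nonzero parts.

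The first part lies in the slacks of the hidden rows. By (5.7) for the second term of $G$, $\|\dot y\|\le C$. So this part has Euclidean norm at most $C\varsigma$, and by (5.5) its local norm is at most $C\varsigma/\rho$.

The second part is $\Delta=-(E-E^\circ)\dot a$, in the first Lorentz cone. By (5.5), $\|\Delta\|\le C\varsigma/(\sqrt\lambda(1+r))$. Also $a_j\le|z_j|+\lambda^{-1/2}$ for all $j$, so $\|y-E^\circ a\|\le2+\sqrt{m/\lambda}$. By (5.7), the squared local norm of this part is at most

$$\Big(\lambda+\frac{\lambda^2}m\|y-E^\circ a\|^2\Big)\|\Delta\|^2\le C\varsigma^2\frac{1+\lambda}{(1+r)^2}\le\frac{C\varsigma^2}{\rho^2}.$$

Thus $\mathcal M_E-\mathcal M_{E^\circ}$ has norm $O(m^{-2})$ between these local norms.

The vector $\hat x$ has local norm $\nu^{1/2}$, so $\mathcal M_E\hat x$ is within local distance $O(1/m)$ of $\mathcal M_{E^\circ}\hat x$. Lemma 2.1(a),(c) for $G_0$ now show that $\hat x$ is in the domain of $G$. They also show that at $\hat x$ the Hessians of $G$ and $G^\circ$ agree within a factor $1+O(1/m)$, and the gradients differ by $O(1/m)$ in the dual local norm.

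By Lemma 2.1(b), the minimizer of $G(x,\cdot)$ is within local distance $O(1/m)$ of $\hat x$. The same comparisons therefore hold with the derivatives of $G$ taken at that minimizer. Passing to Schur complements, $F''(x)$ and $(F^\circ)''(x)$ agree within a factor $1+O(1/m)$, and $\|F'(x)-(F^\circ)'(x)\|_x^*=O(1/m)$. Now apply Lemma 5.2 to $E^\circ$. □

### 5.3. The number of evaluations.

A method is given $A$, $b$, $c$, $\varepsilon$, and the data of Assumption 3.1. It may query any point, and is told if that point is outside $\operatorname{int}K$. Its other computations are unrestricted.

**THEOREM 5.4.** *There are absolute constants $C$ and $\epsilon_2<1$ with the following property. Let $m=2^d-1$ be sufficiently large, and let $\nu=7m+2$. For every randomized method making fewer than $m$ queries, there are a problem (3.1) satisfying Assumption 3.1 and an oracle satisfying (1.1)–(1.2) such that*

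$$\epsilon_1\nu^{1/2}\le C\sqrt{\log\nu},\qquad L+\log n\le C\log^2\nu,$$

*and the method returns an $\varepsilon$-optimal solution with probability at most $1/10$.*

*Proof.* Use the problems of section 5.1, with $\varepsilon=\rho/\nu$. By Lemma 5.1, an $\varepsilon$-optimal solution has $t\le3\rho$, and hence $|z_m|>\rho$.

*The starting point.* On the ray $(1,t,0)$, the quantity $\lambda=-2\,\partial F/\partial t$ is continuous and does not depend on $E$. It tends to $\infty$ as $t\downarrow f(0)$, and to $0$ as $t\to\infty$. Choose $x_0$ on this ray with $\lambda=m^{-2}$, and put

$$\mu_0=2m^2,\qquad s_0=-\mu_0\,(\partial_\tau F(x_0),\,\partial_tF(x_0),\,0).$$

Then $s_0$ does not depend on $E$, its second coordinate is $1$, and $\langle s_0,x_0\rangle=\nu\mu_0$.

At $x_0$, Step 1 of Lemma 5.2 applies with all nodes $1,\dots,m$ treated as hidden, except for the row $l_{13}=\alpha-\rho$. For that row, $\sqrt\lambda u_{13}\le U(1)$. Hence $\|\partial_yF(x_0)\|\le C\sqrt{m\lambda}=Cm^{-1/2}$. Since $F''(x_0)[h,h]\ge2\|\dot y\|^2$, we get $\|s_0+\mu_0F'(x_0)\|_{x_0}^*\le Cm^{-1/2}\mu_0$. By Lemma 2.1(d), $s_0\in K^*$, so Assumption 3.1 holds. The bounds on $L$ and $\log n$ follow from $\log(1/\rho)=O(d\log m)$.

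*The oracle.* Draw $E$ uniformly at random. A query with $\|y\|\ge\tau$ is reported as outside. By homogeneity, we may assume that every other query has $\tau=1$. Answer the $i$th query using any aligned frame $E^\circ$ whose first columns are $e_1,\dots,e_i$. That is, report "outside" if $x\notin\operatorname{int}K^\circ$, and otherwise return $F_1=g^\circ$ and $F_2=B^\circ/C$, with $C$ from Lemma 5.3. If $|z_i|>\rho/2$, give a fixed arbitrary answer.

Under this rule, the $i$th query depends only on the method's random choices and on $e_1,\dots,e_{i-1}$. Treat the output as the $m$th query. Let $y'$ be the component of the $i$th query's $y$ orthogonal to $e_1,\dots,e_i$. By rotational invariance,

$$\mathbb E\,z_i^2\le\frac1{n-2-m},\qquad\mathbb E\Big[\sum_{j>i}\langle e_j,y'\rangle^2\ \Big|\ e_1,\dots,e_i,y\Big]\le\frac{m\|y'\|^2}{n-2-m}.$$

Markov's inequality and a union bound show that, with probability at least $0.92$,

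$$|z_i|\le\rho/2\quad\text{and}\quad\sum_{j>i}\langle e_j,y'\rangle^2\le\varsigma^2\|y'\|^2/4\tag{5.10}$$

for all $i\le m$.

Under (5.10), a rotation through an angle at most $\arcsin(\varsigma/2)\le\varsigma$, in a plane orthogonal to $e_1,\dots,e_i$, makes the hidden columns orthogonal to $y$. So $E$ is nearly aligned. By Lemma 5.3, the answer satisfies (1.1)–(1.2) with $\epsilon_1\nu^{1/2}=Cd^{1/2}$ and $\epsilon_2=1-C^{-2}$.

Let the actual oracle follow this rule until (5.10) first fails, and answer exactly from that query on. This oracle is always valid. With probability at least $0.92$, the output is infeasible or has $|z_m|\le\rho/2$, and so is not $\varepsilon$-optimal. The same bound therefore holds for some fixed frame $E$. □

## 6. Conclusion.

From a nearly central starting point, a Hessian known up to a constant factor suffices for a randomized method to solve (3.1). The number of evaluations is polynomial in $\nu$, $\log(\mu_0/\varepsilon)$, and $\log n$. Gradient accuracy governs the degree of this polynomial. The square-root bound holds for local gradient errors up to any constant below one. For a suitable constant Hessian error, it fails for errors of order $\sqrt{\log\nu}$.

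Three questions are not settled here. The optimal exponent of $\nu$ in Theorem 4.6(b) is only shown to lie between $1$ and $7/2$. We do not know whether the square-root bound survives for gradient errors between $1$ and $C\sqrt{\log\nu}$. Finally, Theorem 5.4 is proved for one absolute constant $\epsilon_2<1$, and hence for all larger ones, but not for arbitrarily small $\epsilon_2$.
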